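# On the volume ratio of the cut polytope and the elliptope: the sharp constant above polylogarithmic average degree

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper compares the volumes of the cut polytope and the elliptope of a graph with $n$ vertices and $m$ edges. An argument of Avis, Devroye and Deza shows that their ratio is at least $(2/\pi)^m$. We determine how far the constant $2/\pi\approx0.6366$ can be raised when the average degree exceeds a large power of $\log n$. The answer is the Parisi constant $P_*\approx0.7632$. For every $\varepsilon>0$ there is a $c$ such that every graph of average degree at least $(\log n)^c$ has volume ratio at least $(P_*-\varepsilon)^m$. The graph need not be regular, random or locally tree-like. A sequence of Ramanujan graphs shows that no larger constant is possible. The lower bound uses Lopatto's theorem on full replica symmetry breaking. Without that theorem, our proof gives the constant $0.7627$.

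## 1 Introduction and literature review

The cut polytope $\mathrm{Cut}(G)$ of a graph $G$ lies inside its semidefinite relaxation, the elliptope $\mathcal I(G)$. For objective functions of arbitrary sign, the worst-case gap between them is unbounded [1]. In terms of volume the gap per coordinate is bounded, and our aim is to find its size. Let $G$ have $n\ge3$ vertices, $m\ge1$ edges and average degree $d=2m/n$. Scaling by the dimension, as in Lee and Morris [14], put
$$\nu(G)=\left(\frac{\mathrm{vol}(\mathrm{Cut}(G))}{\mathrm{vol}(\mathcal I(G))}\right)^{1/m}.$$

**Theorem 1.1** (Avis, Devroye and Deza [2]). $2/\pi\le\nu(G)\le1$.

The theorem is stated in [2] for $K_n$. Its proof bounds the Jacobian of the angular map behind hyperplane rounding [8], and applies to every graph. The exact volumes in [2] give Table 1.

*Table 1: The ratio per edge for small complete graphs.*

| $n$ | 3 | 4 | 5 | 6 | 7 |
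|---|---|---|---|---|---|
| $\nu(K_n)$ | 0.81 | 0.79 | 0.80 | 0.81 | 0.83 |

Hansen [9] recently settled the complete graph. The volume ratio itself tends to one, so $\nu(K_n)\to1$. He also showed that the image of the angular map has relative volume $(2/\pi+o(1))^m$. A finer analysis of that map therefore cannot improve Theorem 1.1.

For $K_n$, a uniform point of the elliptope is the Gram matrix of independent unit vectors. No such description is available for a general graph. Exact volumes are known for some sparse classes [2, 13], but we know of no earlier general improvement on $2/\pi$.

The *Parisi constant* is the ground state energy of the Sherrington–Kirkpatrick (SK) model,
$$P_*=\lim_{n\to\infty}\frac1n\,\mathbb E\max_{\sigma\in\{\pm1\}^n}\frac1{\sqrt{2n}}\sum_{a,b=1}^n\gamma_{ab}\sigma_a\sigma_b\approx0.7632,$$
where the $\gamma_{ab}$ are independent standard Gaussians. Our main result is the following.

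**Theorem 1.2.** *For every $\varepsilon>0$ there is a $c$ such that every graph with $d\ge(\log n)^c$ satisfies*
$$\mathrm{vol}(\mathrm{Cut}(G))\ge(P_*-\varepsilon)^m\,\mathrm{vol}(\mathcal I(G)).$$

Equivalently, $\liminf\nu(G)\ge P_*$ along every sequence of graphs with
$$n\to\infty,\qquad \log d/\log\log n\to\infty.\tag{1.1}$$
The constant is best possible.

**Theorem 1.3.** *There is a sequence of regular graphs satisfying (1.1) for which $\nu(G)\to P_*$.*

The constant $P_*$ is known to govern the gap between maximum cut and its relaxation on sparse random graphs [6, 19], and Theorem 1.3 is a volume analogue of that fact. Algorithms reaching $P_*$ were given for the SK model by Montanari [18] and by Jekel, Sandhu and Shi [11], after work of Subag [21]. El Alaoui, Montanari and Sellke [7] treated locally tree-like regular graphs. Their optimality rests on full replica symmetry breaking, since proved by Lopatto [15].

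From these works we take the idea of building a cut in small increments, and the martingale that sets the sizes of the increments. Their analyses need independent coefficients or a tree-like graph. Neither is available here, because the objective that detects the volume of $\mathrm{Cut}(G)$ is essentially the normal of a random facet. We use only two properties of a smoothed version of this normal: it is a Lipschitz function of a Gaussian vector, and the function commutes with switching.

Section 2 fixes notation. Section 3 reduces Theorem 1.2 to comparing the cut value of a random objective with the semidefinite value of its noisy versions. Sections 4–6 carry out this comparison. Section 7 proves Theorem 1.3, and Section 8 lists open problems.

## 2 Definitions

**Definition 2.1** (The two bodies). Let $G=([n],E)$, and let $\mathcal E_n$ be the set of positive semidefinite $n\times n$ matrices with unit diagonal. Let $\mathcal E\subset\mathbb R^E$ be its projection on the edges, and let $\mathcal C$ be the convex hull of the vectors $(\sigma_a\sigma_b)_{ab\in E}$ with $\sigma\in\{\pm1\}^n$. The coordinatewise map $y\mapsto(1-y)/2$ sends $\mathcal C$ to $\mathrm{Cut}(G)$ and $\mathcal E$ to $\mathcal I(G)$. Thus $\nu(G)^m=\mathrm{vol}(\mathcal C)/\mathrm{vol}(\mathcal E)$. ∎

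**Definition 2.2** (Weights and norms). Put $w_a=\deg(a)+d$ and $\rho_{ab}=\min(w_a,w_b)$, so that $\sum_aw_a=4m$. Equip $\mathbb R^E$ with the inner product
$$\langle x,y\rangle=\sum_{ab\in E}\rho_{ab}x_{ab}y_{ab}$$
and the associated norm $\|\cdot\|$ and volume. Inside $\langle\cdot,\cdot\rangle$ or $\|\cdot\|$, a symmetric matrix stands for its restriction to $E$. Put
$$h_K(x)=\max_{y\in K}\langle x,y\rangle\quad(K=\mathcal C,\mathcal E),\qquad h_\eta(x)=\max_{y\in\mathcal E}\big(\langle x,y\rangle-\eta\|y\|^2\big)\quad(\eta>0).$$
These functions are nonnegative. Let $\|x\|_*$ be the operator norm of the symmetric matrix with entries $\rho_{ab}x_{ab}/\sqrt{w_aw_b}$ on the edges and zeros elsewhere. ∎

For a family $v=(v_a)_{a\in[n]}$ of Euclidean vectors, write $\mathrm{Gr}(v)$ for its Gram matrix and $\|v\|_w^2=\sum_aw_a|v_a|^2$. Then
$$|\langle x,\mathrm{Gr}(v)-\mathrm{Gr}(v')\rangle|\le\tfrac12\|x\|_*\,\|v-v'\|_w\,\|v+v'\|_w.\tag{2.1}$$
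In particular $h_{\mathcal C}(x)\le h_{\mathcal E}(x)\le2m\|x\|_*$. We write $\hat z=z/|z|$, and take $\hat0$ to be any fixed unit vector.

Let $g$ and $g'$ be independent standard Gaussian vectors for $\langle\cdot,\cdot\rangle$, so $g_{ab}$ has variance $1/\rho_{ab}$. Let $\partial_e$ be the derivative along the unit vector of coordinate $e$. The noise operator is
$$T_tf(x)=\mathbb Ef\big(tx+\sqrt{1-t^2}\,g'\big),\qquad0\le t\le1.$$

**Definition 2.3** (Objectives). *Switching* by $\sigma\in\{\pm1\}^n$ is the isometry $x_{ab}\mapsto\sigma_a\sigma_bx_{ab}$. It preserves $\mathcal C$ and $\mathcal E$. For $L\ge1$, an *$L$-objective* is an $L$-Lipschitz map $X:\mathbb R^E\to\mathbb R^E$ that commutes with all switchings. We also write $X$ for the centered random vector $X(g)$. If $X$ is an $L$-objective, so is $T_tX$. ∎

Until the end of Section 6 we work along a sequence satisfying (1.1), with $n$ large. The letter $C$ denotes absolute constants. The symbols $O$ and $o$ may depend on the fixed parameters, and $\tilde O$ also hides a fixed power of $\log n$. An event is *overwhelming* if it fails with probability $n^{-\omega(1)}$. All estimates are uniform in the remaining data. By Gaussian concentration, an $\alpha$-Lipschitz function of $g$ is within $\tilde O(\alpha)$ of its mean with overwhelming probability.

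**Proposition 2.4.** *Every $L$-objective satisfies $\mathbb E\|X\|^2\le L^2m$ and $\mathbb E\|X\|_*^2\le CL^2$.*

*Proof.* We use a standard convex comparison (compare [10]). Let $B,B'$ be independent Brownian motions in $\mathbb R^E$. The Clark–Ocone formula gives $X(B_1)=\int_0^1\Sigma_t\,dB_t$, where $\Sigma_t$ has operator norm at most $L$. Adding $\int_0^1(L^2I-\Sigma_t\Sigma_t^T)^{1/2}dB'_t$ produces a vector distributed as $Lg$, whose conditional mean given $B$ is $X(B_1)$. By Jensen's inequality it suffices to treat $X=Lg$.

The first bound is then clear. The matrix defining $\|g\|_*$ has independent Gaussian entries of variance $1/\max(w_a,w_b)$ on the edges. These variances are at most $1/d$, and their sum in each row is at most $1$. The bound of Bandeira and van Handel [3, Theorem 1.1] gives $\mathbb E\|g\|_*\le C(1+\sqrt{\log n/d})$. Gaussian concentration gives the second moment. ∎

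## 3 From volumes to random objectives

Let $H$ denote differential entropy. The next theorem collects results of Brenier, McCann and Caffarelli; see [4, 12, 17].

**Theorem 3.1.** *Let $e^{-W}$ be a probability density such that $W-\kappa\|\cdot\|^2/2$ is convex, where $\kappa>0$ and the value $+\infty$ is allowed. There is a unique gradient $\psi$ of a convex function such that $\psi(g)$ has this density. It is $\kappa^{-1/2}$-Lipschitz, and*
$$H(\psi(g))=H(g)+\mathbb E\log\det D\psi(g).$$
*If $W$ is smooth with bounded Hessian, then $\psi$ has a Lipschitz inverse.*

By uniqueness, $\psi$ commutes with switching whenever $W$ is invariant under switching.

We first show that a small multiple of $g$ is very close to $\mathcal C$.

**Proposition 3.2.** *For $0<\delta\le1$ there is a point $z=z(g)\in\mathcal C$ with $\mathbb E\|z-\delta g\|^2\le C\delta^4m$.*

*Proof.* Order the vertices by nonincreasing weight, and let $N(a)$ be the set of earlier neighbours of $a$. Then $|N(a)|\le w_a$, and $\rho_{ab}=w_a$ for $b\in N(a)$. With $e_1,\dots,e_n$ orthonormal, put
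$$v_a=e_a+\frac{\pi\delta}2\sum_{b\in N(a)}g_{ab}e_b,\qquad z_{ab}=\frac2\pi\arcsin(\hat v_a\cdot\hat v_b).$$
Hyperplane rounding shows that $z\in\mathcal C$. For $b\in N(a)$,
$$v_a\cdot v_b=\frac{\pi\delta}2g_{ab}+\frac{\pi^2\delta^2}4\sum_{c\in N(a)\cap N(b)}g_{ac}g_{bc}.$$
Both $g_{ab}$ and the sum have $L^4$ norm at most $Cw_a^{-1/2}$. Each $|v_c|^2-1$ is nonnegative and has $L^4$ norm at most $C\delta^2$. Also $|\arcsin t-t|\le t^2$ on $[-1,1]$. Hence $z_{ab}-\delta g_{ab}$ has $L^2$ norm at most $C\delta^2\rho_{ab}^{-1/2}$. Summing over the edges finishes the proof. ∎

**Proposition 3.3.** *Let $0<\kappa\le1$ and $\eta=\kappa^2$. There is an $L$-objective $X$, with $L$ depending only on $\kappa$, such that*
$$\mathbb Eh_{\mathcal C}(X)\le(1+C\sqrt\kappa)m,\qquad\mathbb Eh_\eta(T_\theta X)\ge\Big(\frac{\theta e^{-C\sqrt\kappa}}{\nu(G)}-\kappa\Big)m\quad(0<\theta\le1).$$

*Proof.* Let $Y$ be independent of $g'$, with density proportional to $e^{-\kappa\|y\|^2/2}$ on $\mathcal C$. Theorem 3.1 and Proposition 2.4 give $\mathbb Eh_{\mathcal C}(Y)\le Cm/\sqrt\kappa$. For $0<t\le1$, let $e^{-V_t}$ be the density of $Y_t=Y+tg'$, and put
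$$X_t=\nabla V_t(Y_t)=t^{-1}\mathbb E[g'\mid Y_t].$$
We have $\nabla^2V_t=t^{-2}I-t^{-4}\mathrm{Cov}(Y\mid Y_t)$. The Brascamp–Lieb inequality bounds this covariance by $(\kappa+t^{-2})^{-1}I$, so
$$\kappa(1+\kappa t^2)^{-1}I\preceq\nabla^2V_t\preceq t^{-2}I.\tag{3.1}$$

Let $p$ be the conditional density of $Y$ given $Y_t$, so that $\nabla\log p(Y)=g'/t-\kappa Y$. For $z\in\mathcal C$, the field $(z-y)p(y)$ has nonpositive outward flux through $\partial\mathcal C$. The divergence theorem gives
$$\mathbb E\big[\langle g'/t-\kappa Y,\,z-Y\rangle\mid Y_t\big]\le m.$$
Choose $z$ to maximize $\langle X_t,z\rangle$ and take expectations. Since $\mathbb E\langle g',Y\rangle=0$,
$$\mathbb Eh_{\mathcal C}(X_t)\le m+\kappa\,\mathbb Eh_{\mathcal C}(Y)\le(1+C\sqrt\kappa)m.\tag{3.2}$$

De Bruijn's identity says that $\frac d{dt}H(Y_t)=t\,\mathbb E\|X_t\|^2=\mathbb E\langle X_t,g'\rangle$. Apply Proposition 3.2 to $g'$ with $\delta=\sqrt t$. As $\mathbb E\|X_t\|^2\le m/t^2$, we obtain
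$$\sqrt t\,\mathbb E\langle X_t,g'\rangle\le\mathbb Eh_{\mathcal C}(X_t)+\frac{\sqrt m}t\cdot Ct\sqrt m\le Cm.$$
Integrating from $0$ to $\kappa$ and using $H(Y)\le\log\mathrm{vol}(\mathcal C)$ gives
$$H(Y_\kappa)\le\log\mathrm{vol}(\mathcal C)+C\sqrt\kappa\,m.\tag{3.3}$$
Let $\varphi$ be the map of Theorem 3.1 for $e^{-V_\kappa}$, and set $X=\nabla V_\kappa\circ\varphi$. By (3.1) this is an $L$-objective, and (3.2) is the first assertion.

Next let $\psi$ be the map of Theorem 3.1 for the density $Z_\kappa^{-1}e^{-\kappa\|y\|^2/2}$ on $\mathcal E$. For every $\kappa\le1$, Proposition 2.4 gives
$$-\frac d{d\kappa}\log Z_\kappa=\tfrac12\mathbb E\|\psi\|^2\le\tfrac12\mathbb Eh_{\mathcal E}(\psi)\le Cm/\sqrt\kappa.$$
Therefore
$$H(\psi(g))\ge\log Z_\kappa\ge\log\mathrm{vol}(\mathcal E)-C\sqrt\kappa\,m.\tag{3.4}$$
The operator $T_\theta$ is self-adjoint, and $D(T_\theta\psi)=\theta\,T_\theta D\psi$. Integrating the field $(T_\theta\psi)\circ\varphi^{-1}$ by parts against $e^{-V_\kappa}$ yields
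$$\begin{aligned}\mathbb E\langle T_\theta X,\psi\rangle&=\theta\,\mathbb E\,\mathrm{tr}\big[(T_\theta D\psi)(D\varphi)^{-1}\big]\\&\ge\theta m\exp\Big(\frac1m\mathbb E\big[\log\det D\psi-\log\det D\varphi\big]\Big).\end{aligned}$$
The inequality uses the arithmetic–geometric mean inequality, as in transport proofs of isoperimetry, together with Jensen's inequality and the concavity of $\log\det$. By Theorem 3.1, (3.3) and (3.4), the exponential is at least $e^{-C\sqrt\kappa}/\nu(G)$. Finally, $\psi$ takes values in $\mathcal E$ and $\eta\,\mathbb E\|\psi\|^2\le\kappa m$. ∎

## 4 Noise and private directions

In this section we show that the value $\mathbb Eh_\eta(T_\theta X)$ is nearly attained for $X$ itself by vectors of a special form. Each has a component of length $\sqrt{1-\theta^2}$ along its own coordinate axis. Let $e_a,e'_a,e''_a$ ($a\in[n]$) be the standard basis of $\mathbb R^{3n}$.

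**Proposition 4.1.** *Fix $L\ge1$, $\eta,\varepsilon>0$ and $\theta\in(0,1)$, and put $s=\sqrt{1-\theta^2}$. For large $n$ and every $L$-objective $X$, there are vectors $z_a=z_a(g)\in\mathbb R^{3n}$ such that, with $v_a=se_a+\theta z_a$:*

1. *$|v_a|\le2$, $\mathbb E|z_a|^2=1$, and $z_a$ is $O(w_a^{-1/2})$-Lipschitz;*
2. *$\mathbb E\,z_a\cdot e_b=0$ for all $a,b$, and $\mathbb E\,z_a^TDz_b=0$ for $a\ne b$ and every nonrandom diagonal matrix $D$;*
3. *$z_a\cdot e_b=0$ whenever $w_b<w_a/\log n$;*
4. *$\mathbb E\langle X,\mathrm{Gr}(v)\rangle\ge\mathbb Eh_\eta(T_\theta X)-\varepsilon m$.*

*Proof.* Fix a small $\delta>0$. Let $\lambda$ range over the diagonal matrices with $\delta w_a\le\lambda_a\le w_a/\delta$. For $\theta\le t\le1$ define
$$\Psi(t,\lambda)=\mathbb E\max_{M\in\mathcal E_n}\Big[\langle x,M\rangle-\eta\|M\|^2+\mathrm{tr}\,(\lambda M\lambda)^{1/2}\Big],\qquad x=T_tX(g).$$

*Step 1: the maximizer.* Put $S=(\lambda M\lambda)^{1/2}$. The maximizer $M$ is positive definite, because the square root has infinite slope at zero. Using $\lambda\dot M\lambda=S\dot S+\dot SS$, the second derivative of the bracket in a direction $\dot M$ is $-2\eta\|\dot M\|^2-\mathrm{tr}(\dot SS^{-1}\dot S)$. This is negative definite, so the maximizer is unique and depends smoothly on $(x,\lambda)$. Differentiating the optimality condition in a direction $\dot x$ gives
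$$\langle\dot x,\dot M\rangle=2\eta\|\dot M\|^2+\mathrm{tr}(\dot SS^{-1}\dot S).\tag{4.1}$$

Put $R=\lambda^{-1}S$ and $r_a=\mathbb ER_{aa}$. Then $RR^T=M$, so the rows $R_a$ are unit vectors. Switching $g$ multiplies $R_{ab}$ by $\sigma_a\sigma_b$. The envelope theorem gives $\partial\Psi/\partial\lambda_a=r_a$.

For any vector $y$ and index set $J$, taking a Schur complement shows that
$$y^TS^{-1}y\ge y_J^T(S_{JJ})^{-1}y_J.\tag{4.2}$$
Apply this to the columns of $\dot S$ with $J=\{a\}$. Since $S_{aa}\le\lambda_a$, we get from (4.1) that
$$\lambda_a|\dot R_a|^2\le\mathrm{tr}(\dot SS^{-1}\dot S)\le\|\dot x\|^2/(8\eta).$$
Thus $R_a$ is an $O(w_a^{-1/2})$-Lipschitz function of $g$.

*Step 2: a differential inequality.* Let $\tau=d^{-1/4}$. With overwhelming probability, $|R_{aa}-r_a|\le\tau$ and $|R_{ab}|\le\tau$ for all $a\ne b$. On this event the block of $S$ on $\{a,b\}$ is at most $\mathrm{diag}(\lambda_a(r_a+2\tau),\lambda_b(r_b+2\tau))$. Apply (4.2) to the columns of $\partial_eS$, with $J$ the two ends of $e$, and sum over $e$:
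$$\sum_e\mathrm{tr}(\partial_eS\,S^{-1}\partial_eS)\ge\sum_a\frac{\lambda_a}{r_a+2\tau}\sum_{e\ni a}|\partial_eR_a|^2.$$

For $c\ne a$, the entry $R_{ac}$ is an odd function of the variables $(g_e)_{e\ni a}$. The Gaussian Poincaré inequality in these variables gives
$$\mathbb E\sum_{e\ni a}|\partial_eR_a|^2\ge\sum_{c\ne a}\mathbb ER_{ac}^2=1-r_a^2-O(1/d).$$
The sum on the left is always $O(1)$, so the exceptional event is negligible.

For $t<1$, the Ornstein–Uhlenbeck equation and Gaussian integration by parts give $t\,\partial_t\Psi=\mathbb E\sum_e\langle\partial_eT_tX,\partial_eM\rangle$. Combining this with (4.1), we conclude that
$$t\,\partial_t\Psi\ge\sum_a\lambda_a\frac{(1-r_a^2-\tau)_+}{r_a+2\tau}.\tag{4.3}$$

*Step 3: integration.* Let $s(t)=\sqrt{1-\theta^2/t^2}$. Then $s(\theta)=0$, $s(1)=s$ and $ts'(t)=(1-s(t)^2)/s(t)$. Put
$$\Gamma(t)=\min_\lambda\Big[\Psi(t,\lambda)-s(t)\sum_a\lambda_a\Big].$$
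At a minimizer, $r_a>s(t)$ forces $\lambda_a=\delta w_a$, and $r_a<s(t)$ forces $\lambda_a=w_a/\delta$.

The function $\Gamma$ is continuous on $[\theta,1]$ and locally Lipschitz inside. Almost everywhere, its derivative is the $t$-derivative of the bracket at a minimizer. Fix $t_0\in(\theta,1)$ with $s(t_0)\le\delta^2$. On $(\theta,t_0)$ we have $\Gamma'\ge-4ms'(t)/\delta$. On $(t_0,1)$, a vertex with $r_a\le s(t)$ contributes at least $\lambda_a(ts'(t)-o(1))$ to (4.3), so $\Gamma'\ge-4\delta ms'(t)-o(m)$. Hence
$$\Gamma(1)\ge\Gamma(\theta)-9\delta m\ge\mathbb Eh_\eta(T_\theta X)-9\delta m.$$

From now on $t=1$ and $\lambda$ is a minimizer. Since $\mathbb E\,\mathrm{tr}\,S=\sum_a\lambda_ar_a$, the last bound implies
$$\mathbb E\langle X,M\rangle\ge\mathbb Eh_\eta(T_\theta X)+\frac1\delta\sum_aw_a(s-r_a)_+-13\delta m.\tag{4.4}$$
The left side is at most $CLm$. Therefore $\sum_aw_a(s-r_a)_+\le CL\delta m$.

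*Step 4: the vectors.* Obtain $\bar R$ from $R$ by setting to zero the diagonal and all entries $R_{ab}$ with $w_b<w_a/\log n$. Since $\lambda_aR_{ab}=\lambda_bR_{ba}$, entries of the second kind satisfy $w_aR_{ab}^2\le\delta^{-4}w_bR_{ba}^2/\log n$. So the numbers
$$\varepsilon_a=1-r_a^2-\mathbb E|\bar R_a|^2=\mathrm{Var}(R_{aa})+\sum_{b:\,w_b<w_a/\log n}\mathbb ER_{ab}^2$$
satisfy $\sum_aw_a\varepsilon_a=o(m)$.

Put $s_a=\max(r_a,s)$. Let $\beta_a=1$ if $r_a\ge s$, and $\beta_a=\theta/\sqrt{1-r_a^2}$ otherwise. Define orthonormal vectors $f_a=(s/s_a)e_a+\sqrt{1-s^2/s_a^2}\,e'_a$, and set
$$v_a=s_af_a+\beta_a\sum_b\bar R_{ab}f_b+\beta_a\sqrt{\varepsilon_a}\,e''_a,\qquad z_a=(v_a-se_a)/\theta.$$
Then $v_a\cdot e_a=s$ and $\mathbb E|v_a|^2=1$, and properties 1 and 3 follow. Switching multiplies the coordinates of $z_a$ along $e_c,e'_c,e''_c$ by $\sigma_a\sigma_c$. Together with $z_a\cdot e_a=0$, this gives property 2.

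The vectors $v^0_a=\sum_bR_{ab}f_b$ have Gram matrix $M$, and
$$\mathbb E|v_a-v_a^0|^2\le(s_a-r_a)^2+(1-\beta_a^2)(1-r_a^2)+2\varepsilon_a\le3(s-r_a)_++2\varepsilon_a.$$
By (2.1) and Proposition 2.4, replacing $M$ by $\mathrm{Gr}(v)$ in (4.4) costs at most $CL^{3/2}\sqrt\delta\,m+o(m)$. Property 4 follows if $\delta$ is small enough. ∎

## 5 Vectors of random length

We now exchange the private directions for vectors whose lengths are prescribed at random. Let
$$\mathcal F=\{Y\in\mathcal E_n:\|Y\|^2\le m\sqrt d\}.$$
Given an objective $X$ and $u\in\mathbb R^n$, put $U=\mathrm{diag}(u)$ and
$$F(u)=\mathbb E_g\max_{Y\in\mathcal F}\langle X,UYU\rangle.$$
Thus $F$ is a deterministic function of $u$.

**Proposition 5.1.** *Fix $L\ge1$, $\eta>0$ and the law of a bounded positive random variable. Let $u_1,\dots,u_n$ be independent with this law, and put $q=\mathbb Eu_1^2$ and $\theta=\mathbb Eu_1/\sqrt q$. For every $L$-objective $X$,*
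$$\mathbb EF(u)\ge q\,\mathbb Eh_\eta(T_\theta X)-o(m).$$

*Proof.* By homogeneity assume $q=1$. Suppose first that $\theta=1$, so that $U=I$. A matrix $M\in\mathcal E_n$ attaining $h_\eta(X)$ has $\eta\|M\|^2\le2m\|X\|_*$. It lies in $\mathcal F$ unless $\|X\|_*>\eta\sqrt d/2$, and that event contributes $o(m)$ by Proposition 2.4.

Now let $\theta<1$, and take $u$ independent of $g$. Fix $\varepsilon>0$, and let $s,z_a,v_a$ be as in Proposition 4.1. Write $u_a=\theta+s\xi_a$. The $\xi_a$ are bounded, with mean $0$ and variance $1$. The plan is to replace $e_a$ by $\xi_az_a$ everywhere. This preserves inner products on average and turns $se_a+\theta z_a$ into $u_az_a$. Since the vectors $z_a$ themselves involve the $e_b$, we substitute in rounds.

Fix $\ell\ge2$ and a partition $V_1,\dots,V_\ell$ of $[n]$, to be chosen later. Put $z_b^0=z_b$. In round $j$, let $\Omega_j$ be the linear map that sends $e_a$ to $\xi_a\hat z_a^{j-1}$ for $a\in V_j$ and fixes all other basis vectors. Put $z_b^j=\Omega_jz_b^{j-1}$ for every $b$. Conditionally on $g$ and the earlier rounds,
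$$\mathbb E\,\Omega_j^T\Omega_j=I.\tag{5.1}$$

*Claim.* Let $0\le j\le\ell$, and let $D$ be a nonrandom diagonal matrix with entries in $[-1,1]$. There are nonrandom numbers $\mu_b^j(D)\in[-1,1]$, with $\mu^j_b(I)=1$, such that with overwhelming probability, for all $a,b,c$:

(a) $z_b^j\cdot e_a=\tilde O(w_b^{-1/2})$, and $z_b^j\cdot e_a=0$ if $w_a<w_b/(\log n)^{2^j}$;

(b) $(z_b^j)^TDz_c^j=\mu_b^j(D)\mathbf 1_{b=c}+\tilde O(\rho_{bc}^{-1/2})$.

For $j=0$ this follows from Proposition 4.1 and Gaussian concentration. Assume it for $j-1$, and drop the superscript $j-1$. Let $P$ be the coordinate projection that kills the $e_a$ with $a\in V_j$, and put
$$D'=DP+\sum_{a\in V_j}\mu_a(D)e_ae_a^T.$$
Condition on an outcome before round $j$ for which the claim holds for $I$, $D$, $DP$ and $D'$. By (1.1), $|z_a|^2=1+\tilde O(w_a^{-1/2})=1+o(1)$. Put $p_{ba}=z_b\cdot e_a$. With $a$ ranging over $V_j$, we have
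$$\sum_ap_{ba}^2\le2,\qquad\max_ap_{ba}^2=\tilde O(1/w_b),\qquad\sum_ap_{ba}^2/w_a=\tilde O(1/w_b).\tag{5.2}$$
Now $z_b^j=Pz_b+\sum_ap_{ba}\xi_a\hat z_a$. Hoeffding's inequality and the third bound in (5.2) give the estimate in (a). The vanishing in (a) follows by using the previous vanishing condition twice.

For (b), expand
$$\begin{aligned}(z_b^j)^TDz_c^j={}&z_b^TDPz_c+\sum_a\xi_a\big(p_{ba}\,\hat z_a^TDPz_c+p_{ca}\,\hat z_a^TDPz_b\big)\\&+\sum_{a,a'}\xi_a\xi_{a'}\,p_{ba}p_{ca'}\,\hat z_a^TD\hat z_{a'}.\end{aligned}$$
The squares of the coefficients in the two sums add up to $\tilde O(1/\rho_{bc})$. Indeed, a bilinear factor involving distinct vertices $i,i'$ has square $\tilde O(1/w_i+1/w_{i'})$, and for these terms we use the first and third bounds in (5.2). A factor involving one vertex twice is $O(1)$, and for these terms we use the first two bounds.

By the Hoeffding and Hanson–Wright inequalities [20], with overwhelming probability the expression is within $\tilde O(\rho_{bc}^{-1/2})$ of its conditional mean. That mean is
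$$z_b^TDPz_c+\sum_ap_{ba}p_{ca}\,\hat z_a^TD\hat z_a=z_b^TD'z_c+\tilde O(w_b^{-1/2}),$$
by (5.2) and Cauchy–Schwarz. So (b) holds with $\mu_b^j(D)=\mu_b^{j-1}(D')$. As $D=I$ gives $D'=I$, the claim is proved.

All our vectors have length $n^{O(1)}$, so the exceptional events are negligible in the expectations below. Put $\tilde v_b=\Omega_\ell\cdots\Omega_1v_b$. By (5.1),
$$\mathbb E[\mathrm{Gr}(\tilde v)\mid g]=\mathrm{Gr}(v).\tag{5.3}$$
For $b\in V_j$, the earlier rounds fix $e_b$. Hence
$$\Omega_j\cdots\Omega_1v_b=u_bz_b^j+s\xi_b(\hat z_b^{j-1}-z_b^j).$$
We also have $\mathbb E|z_b^j-z_b^{j-1}|^2=2\sum_{a\in V_j}\mathbb E(z_b^{j-1}\cdot e_a)^2$. Using (5.1) for the later rounds, and the claim for the lengths and for the term $a=b$, we find
$$\mathbb E|\tilde v_b-u_b\hat z_b^\ell|^2\le K\sum_{a\in V_j\setminus\{b\}}\mathbb E(z_b^{j-1}\cdot e_a)^2+o(1),\tag{5.4}$$
where $K$ depends only on the law of $u_1$.

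To choose the partition, assign the vertices to classes independently and uniformly. The vector $z_b^{j-1}$ depends on the partition only through $V_1,\dots,V_{j-1}$, and its mean square length is $1$. Given these classes and $b\in V_j$, any other vertex lies in $V_j$ with probability at most $1/(\ell-j+1)$. So the sum in (5.4) has average at most
$$\sum_{j=1}^\ell\frac1{\ell(\ell-j+1)}\le\frac{1+\log\ell}\ell.$$
For some partition, therefore, the vectors $v'_b=u_b\hat z_b^\ell$ satisfy
$$\mathbb E\|\tilde v-v'\|_w^2\le4Km\,\frac{1+\log\ell}\ell+o(m).$$

By (5.3), $\mathbb E[\|\tilde v+v'\|_w^2\mid g]\le Cm$. Now (2.1), Cauchy–Schwarz, (5.3) and Proposition 4.1 show that, for $\ell$ large enough,
$$\mathbb E\langle X,\mathrm{Gr}(v')\rangle\ge\mathbb Eh_\eta(T_\theta X)-2\varepsilon m.$$
Finally, $\mathrm{Gr}(v')=UYU$ with $Y=\mathrm{Gr}(\hat z^\ell)$. By (b), with overwhelming probability $\|Y\|^2=\tilde O(m)$, and then $Y\in\mathcal F$. Since $\varepsilon$ was arbitrary, the proof is complete. ∎

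## 6 The lower bound

We will build a cut as a sum of Gaussian increments. Their lengths come from the martingale used by Montanari [18].

**Proposition 6.1.** *For every $\varepsilon\in(0,1)$ there are $k$ and positive, bounded, Lipschitz functions $\phi_j:\mathbb R^{j-1}\to\mathbb R$, $1\le j\le k$, with the following property. Let $\gamma_1,\dots,\gamma_k$ be independent standard Gaussians, evaluate $\phi_j$ at $(\gamma_1,\dots,\gamma_{j-1})$, and put*
$$q_j=\mathbb E\phi_j^2,\qquad\theta_j=\mathbb E\phi_j/\sqrt{q_j},\qquad\zeta=\sum_j\phi_j\gamma_j.$$
*Then $\sum_jq_j\theta_j\ge P_*-\varepsilon$ and $\mathbb E(|\zeta|-1)_+^2\le\varepsilon^2$. In particular $\sum_jq_j=\mathbb E\zeta^2\le4$.*

*Proof.* Fix $\beta>2/\varepsilon$. We recall some facts collected in [15, Sections 1–2]. Let $\alpha$ be the distribution function of the SK Parisi measure at inverse temperature $\beta$. Let $\Phi$ solve
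$$\Phi_t+\tfrac{\beta^2}2(\Phi_{xx}+\alpha\Phi_x^2)=0,\qquad\Phi(1,x)=\log(2\cosh x).$$
By the Parisi formula [22], the limiting free energy is $\Phi(0,0)-\frac{\beta^2}2\int_0^1t\alpha(t)\,dt$. It is at least $\beta P_*$.

Let $dZ_t=\beta^2\alpha(t)\Phi_x(t,Z_t)\,dt+\beta\,dB_t$ with $Z_0=0$. Then $N_t=\Phi_x(t,Z_t)$ lies in $[-1,1]$ and equals $\int_0^t\chi\,dB$, where $\chi_t=\beta\Phi_{xx}(t,Z_t)>0$. For $t$ in the support of the Parisi measure, $\mathbb EN_t^2=t$ and $\mathbb E\chi_t^2\le1$. Lopatto [15, Theorem 1.1] proved that this support is an interval $[0,q]$. Hence $\mathbb E\chi_t^2=1$ for almost every $t\le q$.

As $\alpha=1$ on $[q,1]$, we have $\Phi(q,x)=\log(2\cosh x)+\beta^2(1-q)/2$. It follows that $N_q=\tanh Z_q$ and $\beta(1-q)=\mathbb E\chi_q\le1$. With $J=\beta^2\int_0^qt\alpha(t)\,dt$, Itô's formula gives
$$\mathbb E\Phi(q,Z_q)=\Phi(0,0)+J/2,\qquad\mathbb EZ_qN_q=J+\beta\int_0^q\mathbb E\chi_t\,dt.$$
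Since $\log(2\cosh x)\le x\tanh x+\log2$,
$$\beta P_*\le\mathbb E\log(2\cosh Z_q)-J+\tfrac14\beta^2(1-q)^2\le\beta\int_0^q\mathbb E\chi_t\,dt+1.$$
Thus
$$\int_0^q\mathbb E\chi_t\,(\mathbb E\chi_t^2)^{1/2}\,dt\ge P_*-\varepsilon/2.\tag{6.1}$$

Approximate $\chi$ in $L^2(dt\times d\mathbb P)$ by a step process on a grid of mesh $q/k$, whose values are positive, bounded, Lipschitz functions of the earlier increments of $B$. Let $\phi_j$ be $\sqrt{q/k}$ times its $j$th value. Both the integral in (6.1) and the stochastic integral $N_q\in L^2$ depend continuously on $\chi$, so a close enough approximation has the required properties. ∎

One can avoid spin glass theory at a very small cost. The martingale $N_t=\mathbb E[\mathrm{sign}(B_1)\mid B_t]$ has $\mathbb E\chi_t=\sqrt{2/\pi}$ and $\mathbb E\chi_t^2=2/(\pi\sqrt{1-t^2})$. It gives Proposition 6.1, and hence Theorem 1.2, with $P_*$ replaced by
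$$\frac2\pi\int_0^1(1-t^2)^{-1/4}\,dt=\frac{\Gamma(3/4)}{\sqrt\pi\,\Gamma(5/4)}=0.7627\ldots$$

During the construction, the lengths at different vertices will depend on each other and on $X$, so Proposition 5.1 does not apply to them directly. We handle this with a potential function that records the value obtainable if all future increments were independent.

**Proposition 6.2.** *Fix $L\ge1$, $\eta>0$ and the data of Proposition 6.1. Every $L$-objective satisfies*
$$\mathbb Eh_{\mathcal C}(X)\ge\sum_{j=1}^kq_j\,\mathbb Eh_\eta(T_{\theta_j}X)-CL\varepsilon m-o(m).$$

*Proof.* For an $n\times k$ matrix $y$, define
$$u^j(y)_a=\phi_j(y_{a1},\dots,y_{a,j-1}),\qquad x(y)_a=\sum_ju^j(y)_a\,y_{aj},\qquad f(y)=\sum_jF(u^j(y)).$$
For vectors with bounded entries, (2.1) gives $F(u)=O(m)$ and $|F(u)-F(u')|=O(\sqrt m)\|u-u'\|_w$.

For $0\le t\le k$ put $f_t(y)=\mathbb Ef(y+W_t)$. Here $W_t$ has independent centered Gaussian entries, of variance $1/n+\min(1,(j-t)_+)$ in column $j$. The Lipschitz bound and Proposition 5.1 give
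$$\sup_y|f_k(y)-f(y)|=o(m),\qquad f_0(0)\ge\sum_jq_j\,\mathbb Eh_\eta(T_{\theta_j}X)-o(m).\tag{6.2}$$
For $t\in[j-1,j)$, let $A_t(y)$ be the Hessian of $f_t$ in the variables of column $j$. Then $\partial_tf_t=-\frac12\mathrm{tr}A_t$. On each such interval, all derivatives of $f_t(y)$ of order at most three are bounded by $n^C$, because $f=O(m)$ and all variances are at least $1/n$.

Let $1/\tau$ be a sufficiently large fixed integer power of $n$. For $t\in\{0,\tau,\dots,k-\tau\}$, put $j=\lfloor t\rfloor+1$ and $U=\mathrm{diag}(u^j(y))$, and define
$$\Delta(t,y)=\max_{Y\in\mathcal F}\Big[\langle X,UYU\rangle+\tfrac12\mathrm{tr}\big(A_t(y)(Y-I)\big)\Big]-F(u^j(y)).$$

Fix $(t,y)$. Among the maximizers of $\langle X,UYU\rangle$ on $\mathcal F$, let $Y^*$ be the one of least Frobenius norm. Switching $g$ multiplies $Y^*_{ab}$ by $\sigma_a\sigma_b$, so $\mathbb EY^*=I$. Since $A_t(y)$ is nonrandom, substituting $Y^*$ shows that $\mathbb E\Delta(t,y)\ge0$. By the definition of $\mathcal F$, the variable $\Delta(t,y)$ is an $O(\sqrt m\,d^{1/4})$-Lipschitz function of $g$. Hence
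$$\mathbb P\big(\Delta(t,y)<-md^{-1/8}\big)\le\exp\big(-\Omega(nd^{1/4})\big).$$

When $\|X\|_*\le n$, the function $\Delta(t,\cdot)$ is $n^C$-Lipschitz. A union bound over a net of $n^{O(n)}$ points now shows that, with probability $1-o(1)$,
$$\Delta(t,y)\ge-2md^{-1/8}\quad\text{for all grid times $t$ and all }y\in[-n,n]^{n\times k}.\tag{6.3}$$
Taking $Y=I$ shows that $\Delta\ge-O(m)$ everywhere.

Fix $g$ satisfying (6.3), and run the following process from $y(0)=0$. At time $t$, let $Y$ be the maximizer of least Frobenius norm in $\Delta(t,y(t))$, and add to column $j$ a centered Gaussian vector of covariance $\tau Y$. Write $\mathbb E'$ for expectation over the process. Since $Y$ has unit diagonal, the increments in any one row are independent $N(0,\tau)$ variables. So the process leaves the box in (6.3) with probability $o(1)$, and each coordinate of $x=x(y(k))$ has the law of $\zeta$.

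While column $j$ moves, $u^j$ is constant and the later columns are zero. The conditional mean increment of $\langle X,x(y)x(y)^T\rangle$ is therefore $\tau\langle X,UYU\rangle$. By Taylor's formula, that of $f_t(y(t))$ is $\frac\tau2\mathrm{tr}(A_t(Y-I))+O(n^C\tau^{3/2})$. Add the two, sum over $t$ and use (6.3):
$$\mathbb E'\langle X,xx^T\rangle+\mathbb E'f_k(y(k))-f_0(0)\ge\mathbb E'f(y(k))-o(m).$$
By (6.2) the terms in $f_k$ and $f$ cancel up to $o(m)$. This leaves $\mathbb E'\langle X,xx^T\rangle\ge f_0(0)-o(m)$.

Let $\bar x$ be $x$ with its coordinates truncated to $[-1,1]$. Independent signs with means $\bar x_a$ show that $\bar x\bar x^T$ restricts to a point of $\mathcal C$. We have $\mathbb E'\|x-\bar x\|_w^2\le4\varepsilon^2m$ and $\mathbb E'\|x+\bar x\|_w^2\le36m$. So (2.1) gives
$$h_{\mathcal C}(X)\ge f_0(0)-6\varepsilon m\|X\|_*-o(m).$$
Take expectations over $g$, using $h_{\mathcal C}\ge0$ where (6.3) fails. The result follows from (6.2) and Proposition 2.4. ∎

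*Proof of Theorem 1.2.* Consider a sequence satisfying (1.1). Fix $\kappa$, and let $X,L,\eta$ be as in Proposition 3.3. Propositions 3.3, 6.1 and 6.2 give, for every $\varepsilon\in(0,1/2)$,
$$1+C\sqrt\kappa\ \ge\ \frac{(P_*-\varepsilon)e^{-C\sqrt\kappa}}{\nu(G)}-4\kappa-CL\varepsilon-o(1).$$
Let $n\to\infty$, then $\varepsilon\to0$, and then $\kappa\to0$. This gives $\liminf\nu(G)\ge P_*$. If the theorem failed for some $\varepsilon$, counterexamples for $c=1,2,\dots$ would form a sequence satisfying (1.1) with $\nu(G)<P_*-\varepsilon$, a contradiction. ∎

## 7 Graphs that attain the bound

Our examples are the Ramanujan graphs of Lubotzky, Phillips and Sarnak [16].

**Theorem 7.1.** *Let $p,q\equiv1\pmod4$ be distinct primes, with $q>2\sqrt p$ and $p$ a square modulo $q$. There is a $(p+1)$-regular graph on $q(q^2-1)/2$ vertices, of girth at least $2\log_pq$, whose eigenvalues other than the largest have modulus at most $2\sqrt p$.*

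*Proof of Theorem 1.3.* Let $p\equiv1\pmod4$ be a large prime, and let $q$ be the least prime congruent to $1$ modulo $4p^{\lceil\log p\rceil}$. By quadratic reciprocity, $p$ is a square modulo $q$. By Linnik's theorem, $\log q=O(\log^2p)$. As $p\to\infty$, the graphs of Theorem 7.1 therefore satisfy (1.1), and their girth tends to infinity. In this proof $\mathbb R^E$ carries the ordinary Euclidean norm, and $\mathcal B$ is the ball of radius $\sqrt{2n}$.

*The cut polytope.* Let $\gamma\in\mathbb R^E$ be standard Gaussian. By the eigenvalue bound, the process $\sum_{ab\in E}\gamma_{ab}\sigma_a\sigma_b$ has covariance
$$\frac d{2n}(\sigma\cdot\sigma')^2+O(n\sqrt d).$$
The main term is the covariance of $\sqrt d$ times the SK process. If two centered Gaussian vectors in $\mathbb R^N$ have covariances within $\Delta$ entrywise, their expected maxima differ by at most $2\sqrt{\Delta\log N}$ [5]. So the expected maximum over $\sigma$ is $(P_*+o(1))n\sqrt d$. Since $\mathbb E|\gamma|\sim\sqrt{nd/2}$, Urysohn's inequality gives
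$$\big(\mathrm{vol}(\mathcal C)/\mathrm{vol}(\mathcal B)\big)^{1/m}\le P_*+o(1).\tag{7.1}$$

*The elliptope.* Vectors of length at most $1$ define a point of $\mathcal E$, since they can be lengthened in new orthogonal directions. In particular,
$$\sum_by_{ab}^2\le1\ \text{ for all }a\quad\Longrightarrow\quad y\in\mathcal E.\tag{7.2}$$
To see this, use the vectors $(e_a+\sum_by_{ab}e_b)/\sqrt2$ and the absence of triangles.

Fix $\ell\ge2$ and put $\delta=\ell^{-2}$. Let $\mathcal A$ be the set of $A\in\mathbb R^E$ such that $A_{ab}^2\le\delta$ on every edge and $1-\delta\le\sum_bA_{ab}^2\le1$ at every vertex. A uniform point of $\frac12\sqrt{1-\delta/2}\,\mathcal B$ can be written as $(1+o(1))\sqrt{(1-\delta/2)/d}\;\gamma$, with the $o(1)$ holding in probability. As $d/\log n\to\infty$, it lies in $\mathcal A$ with probability $1-o(1)$.

For $A\in\mathcal A$ we use a weighted form of the usual vector solution on graphs of high girth (see [23]). Assume the girth exceeds $2\ell$. For $c$ at distance less than $\ell$ from $a$, let $\pi_{ac}$ be the product of the entries of $A$ along the shortest path, with $\pi_{aa}=1$. Put $v_a=\ell^{-1/2}\sum_c\pi_{ac}e_c$. Then $|v_a|\le1$.

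Let $ab$ be an edge and $0\le i\le\ell-2$. The vertices at distance $i$ from $a$ and $i+1$ from $b$ contribute $\ell^{-1}A_{ab}\sum_c\pi_{ac}^2$ to $v_a\cdot v_b$, and this sum lies in $[(1-2\delta)^i,1]$. The same holds with $a$ and $b$ exchanged. Hence $v_a\cdot v_b=(2-\varepsilon_{ab})A_{ab}$ with $0\le\varepsilon_{ab}\le6/\ell$.

By (7.2), the vector $(\varepsilon_{ab}A_{ab})$ lies in $(6/\ell)\mathcal E$. So $2\mathcal A\subseteq(1+6/\ell)\mathcal E$, and
$$\big(\mathrm{vol}(\mathcal E)/\mathrm{vol}(\mathcal B)\big)^{1/m}\ge\frac{\sqrt{1-\delta/2}}{1+6/\ell}-o(1).$$
Letting $\ell\to\infty$ and comparing with (7.1) gives $\limsup\nu(G)\le P_*$. Theorem 1.2 gives the reverse inequality. ∎

**Corollary 7.2.** *The limits of $\nu(G)$ along sequences satisfying (1.1) form exactly the interval $[P_*,1]$.*

*Proof.* Theorems 1.1 and 1.2 give one inclusion. Complete graphs give the limit $1$ by [9]. For the other values, fix $t\ge0$ and add to each graph of Theorem 1.3 a disjoint clique with $(t+o(1))m$ edges. Condition (1.1) still holds, and both volumes multiply over components [2]. The limit is $P_*^{1/(1+t)}$. ∎

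## 8 Conclusion and open problems

Above polylogarithmic average degree, the elliptope exceeds the cut polytope in volume by at most a factor $1/P_*+o(1)\approx1.310$ per edge. The earlier bound was $\pi/2\approx1.571$. In this range complete graphs are asymptotically the best case for the relaxation, and the Ramanujan graphs of Section 7 are asymptotically the worst.

We used the degree assumption in Proposition 2.4 and in the union bounds of Sections 4–6. Our proof does not cover graphs of bounded or slowly growing average degree.

**Open problem 1.** Does $\liminf\nu(G)\ge P_*$ hold whenever $d\to\infty$?

**Open problem 2.** Is $\nu(G)\ge P_*$ for every graph? The values in Table 1 are consistent with this. Theorems 1.1 and 1.3 place $\inf_G\nu(G)$ in $[2/\pi,P_*]$.

## References

[1] N. Alon, K. Makarychev, Y. Makarychev and A. Naor. Quadratic forms on graphs. *Invent. Math.* 163 (2006).

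[2] D. Avis, L. Devroye and A. Deza. On the volumes of the elliptope, metric polytope, and cut polytope. arXiv:2604.16735.

[3] A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44 (2016).

[4] L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214 (2000).

[5] S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

[6] A. Dembo, A. Montanari and S. Sen. Extremal cuts of sparse random graphs. *Ann. Probab.* 45 (2017).

[7] A. El Alaoui, A. Montanari and M. Sellke. Local algorithms for maximum cut and minimum bisection on locally treelike regular graphs of large degree. *Random Structures Algorithms* 63 (2023).

[8] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* 42 (1995).

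[9] P. R. Hansen. The cut polytope inside the elliptope: the geometry of Kendall and Pearson correlation matrices. arXiv:2612.47577.

[10] G. Hargé. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields* 130 (2004).

[11] D. Jekel, J. S. Sandhu and J. Shi. Potential Hessian ascent: the Sherrington–Kirkpatrick model. arXiv:2408.02360.

[12] A. V. Kolesnikov. Mass transportation and contractions. arXiv:1103.1479.

[13] J. Lee. Exact volume computation for Boolean quadric polytopes of series-parallel graphs. arXiv:2610.00734.

[14] J. Lee and W. D. Morris. Geometric comparison of combinatorial polytopes. *Discrete Appl. Math.* 55 (1994).

[15] P. Lopatto. Full replica symmetry breaking in the Sherrington–Kirkpatrick model. arXiv:2607.11756, version of October 2026.

[16] A. Lubotzky, R. Phillips and P. Sarnak. Ramanujan graphs. *Combinatorica* 8 (1988).

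[17] R. J. McCann. A convexity principle for interacting gases. *Adv. Math.* 128 (1997).

[18] A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. arXiv:1812.10897.

[19] A. Montanari and S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. *Proc. STOC* (2016).

[20] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18 (2013).

[21] E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.* 74 (2021).

[22] M. Talagrand. The Parisi formula. *Ann. of Math.* 163 (2006).

[23] J. K. Thompson, O. Parekh and K. Marwaha. An explicit vector algorithm for high-girth MaxCut. *Proc. SOSA* (2022).
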